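# The Limits of Sharp Fairness Bounds with More Than Two Unobserved Protected Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When protected class is linked to decisions only through proxies, true positive rate disparities are partially identified. Kallus, Mao, and Zhou give the sharp bounds in closed form for two classes. For $K$ classes they solve a nonconvex program on a grid of size exponential in $K$. We determine how far both results can be improved. Closed forms extend to exactly four classes: the sharp bounds are expressible in radicals for $K\le4$, and an explicit five-class example has a bound that is not. When $K$ is unrestricted, it is NP-hard to tell whether the sharp upper bound on a difference of average true positive rates is nearly $1$ or nearly $-1$. Efficient guarantees return when the data determine each class's base rate within a factor $\kappa$. Unless P = NP, the best factor within which a polynomial-time algorithm can approximate the distance between the sharp and trivial bounds is then $\ln\kappa+o(1)$. We prove the lower bound and give a deterministic algorithm that attains it.

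## 1. Introduction

Lenders and health plans are often asked to audit their decisions without knowing anyone's race or ethnicity. They hold records of decisions and outcomes, and a census reports the composition of each surname or neighborhood. Kallus, Mao, and Zhou (2022), henceforth KMZ, showed that these two sources do not determine the usual disparity measures. They proposed reporting every value that the data allow.

For true positive rate disparity (TPRD), their solution depends on the number of classes. With two classes the bounds are explicit. With three or more, they maximize a sum of ratios by gridding the denominators and solving one linear program per grid point. Audits by detailed ethnicity, or by intersections of attributes, quickly make this grid too large. We therefore ask:

> ***How far beyond two protected classes can sharp bounds be carried?***

**Practical implications.** With three classes, as in both of KMZ's case studies, the assumption-free bounds need no grid. With five classes, no formula in radicals exists and numerical optimization is required. With many classes, an efficient and always valid audit must sometimes be conservative. How conservative depends on how well the proxies determine the base rates.

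### 1.1. Contributions

**Closed forms.** We give an explicit formula for three classes (Proposition 1). Four classes require at most one quartic equation (Theorem 1).

**An obstruction at five classes.** We construct an instance with rational data whose sharp bound is not expressible in radicals (Theorem 2).

**Hardness of any nontrivial guarantee.** Every normalized disparity lies in $[-1,1]$. It is NP-hard to tell at which end of this interval its sharp upper bound lies (Theorem 3).

**The approximation threshold.** When base rates are known within a factor $\kappa$, the optimal polynomial-time ratio is $\ln\kappa+o(1)$ (Theorem 4). The upper and lower bounds agree in the additive constant as well as the leading term.

## 2. Problem Setup

Let $\hat Y\in\{0,1\}$ be the decision, $Y\in\{0,1\}$ the true outcome, $A\in\{1,\dots,K\}$ the protected class, and $Z$ the proxy. As in KMZ's analysis of their grid method, $Z$ takes finitely many values, which we call *strata*. The two datasets reveal $p_{\alpha z}=\mathbb P(A=\alpha,Z=z)$ and
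$$T_z=\mathbb P(\hat Y=1,Y=1,Z=z),\quad F_z=\mathbb P(\hat Y=0,Y=1,Z=z),\quad N_z=\mathbb P(Y=0,Z=z).$$
These are the masses of true positives (TP), false negatives (FN), and negatives.

A *table* splits each $p_{\alpha z}$ into TP mass $x_{\alpha z}$, FN mass $y_{\alpha z}$, and negatives, with stratum totals $T_z,F_z,N_z$. Tables are exactly the joint distributions compatible with the data, once the two outcomes with $Y=0$ are merged. Put
$$x_\alpha=\sum_zx_{\alpha z},\qquad y_\alpha=\sum_zy_{\alpha z},\qquad s_\alpha=x_\alpha+y_\alpha .$$
The true positive rate of class $\alpha$ is $x_\alpha/s_\alpha$. Rates are unchanged by rescaling, so we do not normalize the total mass. A stratum containing a single class is *private*.

The Fréchet–Hoeffding bounds on $s_\alpha$ are
$$\ell_\alpha=\sum_z(p_{\alpha z}-N_z)_+,\qquad \bar s_\alpha=\sum_z\min\{p_{\alpha z},T_z+F_z\}.$$

**Assumption 1.** Every $\ell_\alpha$ is positive, so all rates are defined in every table.

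We call $\max_\alpha\bar s_\alpha/\ell_\alpha$ the *ambiguity* of the instance. It is the factor within which the data determine the base rates $\mathbb P(Y=1\mid A=\alpha)$.

### 2.1. Disparity Measures

A *contrast* is a vector $c\in\mathbb R^K$ whose positive entries sum to $1$ and whose negative entries sum to $-1$. Its sharp upper bound is
$$h(c)=\max_{\text{tables}}\ \sum_\alpha c_\alpha\frac{x_\alpha}{s_\alpha}.$$
This is the support function of the TPRD identification set in KMZ's Proposition 11, with $\rho_b=-c_b$. The trivial upper bound is $1$, so
$$g(c)=1-h(c)$$
measures how much the data rule out. Relabeling outcomes extends all our results to true negative rates and predictive values. In computational statements the data are rational.

## 3. Related Literature

*Partial identification and data combination.* Bounds from stratum margins go back to Duncan and Davis (1953). Cross and Manski (2002) obtain extremal conditional means by stacking classes in order of outcome, and Lemma 1 adapts that idea. The closest work after KMZ is Fan et al. (2025), who use conditional optimal transport to describe the TPRD set as the image of a convex set. Our results concern optimization over the TPRD set, however it is described. We know of no earlier algebraic or computational lower bound for this problem.

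*Sums of ratios.* Optimizing a sum of ratios over an arbitrary polytope is NP-hard (Matsui 1996). There are approximation schemes for a fixed number of ratios (Mittal and Schulz 2013) and convex relaxations in general (He et al. 2023). This hardness does not transfer to our setting, where the feasible set is a product of transportation polytopes with three columns. The use of Galois theory to exclude closed forms in optimization follows Bajaj (1988).

*Covering problems.* Theorem 3 uses a simple relative of the long-code reductions for hypergraph vertex cover (Dinur et al. 2005). Proposition 2 uses the set systems of Feige (1998) and Feige et al. (2004), much as Cardinal et al. (2008) did for minimum entropy set cover. Our algorithm borrows the greedy covering inequality (Wolsey 1982), the distorted objective of Feldman (2021) and Harshaw et al. (2019), and the derandomization of Buchbinder and Feldman (2018). The new difficulty is that a class's cost of absorbing false negatives depends on its true positives, for which the classes compete.

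## 4. Closed-form Bounds for Multiple-level Protected Class

### 4.1. Three and Four Classes

We first separate the two signs of a contrast. For weights $c_\alpha\ge0$, the *one-sided problem* is to minimize
$$G=\sum_\alpha c_\alpha\,y_\alpha/s_\alpha\tag{1}$$
over tables.

**Lemma 1.** Order the outcomes as FN $<$ negative $<$ TP. In each stratum, give the highest outcomes to the classes with $c_\alpha\ge0$, up to their total mass, and give the rest to the other classes. This defines two smaller instances. Exchange TP and FN in the second. Then $g(c)$ is the sum of their one-sided optima with weights $|c_\alpha|$. Neither instance has greater ambiguity than the original.

*Proof.* Moving a class's mass to a higher outcome cannot lower its true positive rate. Among tables attaining $h(c)$, choose one maximizing $\sum_{c_\alpha\ge0}(x_\alpha-y_\alpha)$. Suppose that in some stratum a class with $c_\alpha\ge0$ holds a lower outcome than a class with $c_\alpha<0$. Exchanging a little of this mass preserves optimality and increases the second criterion, a contradiction.

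So an optimal table has the stated split. Conversely, any two tables for the smaller instances combine into a table for the original. Both claims follow. ∎

For $K=3$, each one-sided problem has at most two classes. A single class has only one table, so the following result completes the formula. Write $F=\sum_zF_z$ and $S=\sum_z(T_z+F_z)$. For a vector $(q_z)$, let
$$I(q_z)=\Big[\sum_z(q_z-p_{2z})_+,\ \sum_z\min\{q_z,p_{1z}\}\Big].$$

**Proposition 1 (Closed form for three classes).** For two classes, the minimum of (1) is the least value of
$$\frac{c_1y}{x+y}+\frac{c_2(F-y)}{S-x-y}$$
over at most eight points of the polygon $\{x\in I(T_z),\ y\in I(F_z),\ x+y\in I(T_z+F_z)\}$. These are its vertices and, when defined and feasible, the two points where $y$ is an endpoint of $I(F_z)$ and
$$x+y=\frac{S\sqrt{c_1y}}{\sqrt{c_1y}+\sqrt{c_2(F-y)}}.$$

*Proof.* In each stratum the feasible $(x_{1z},y_{1z})$ form a polygon whose edges keep $x$, $y$, or $x+y$ constant. The same holds for the Minkowski sum of these polygons, which is therefore the stated one. The objective is affine when $x+y$ is fixed, so it has a minimizer on the boundary. It is concave when $x$ is fixed. When $y$ is fixed it is convex, with the stated stationary point. ∎

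**Theorem 1.** If $K\le4$, then $h(c)$ is obtained from the data and $c$ by arithmetic, square roots, and the solution of at most one quartic equation. In particular, it is expressible in radicals.

The proof studies cycles in the support of a sparsest optimal table. Either they all lead to square-root equations, or they leave a single degree of freedom. See Appendix A.1.

### 4.2. Five Classes

Consider the following instance with seven strata. In stratum I, classes 1, 2, 3 have mass $0.01$ each, and $T=F=N=0.01$. In stratum II, classes 3 and 4 have mass $0.01$ each, with $T=N=0.01$ and $F=0$. Each class also has a private stratum:

| Class | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Private TP mass | 4.99 | 2 | 0.49 | 1.5 | 0 |
| Private FN mass | 1 | 5 | 3.99 | 12 | 1 |
| $207\,c_\alpha$ | 116 | 19 | 18 | 54 | −207 |

**Theorem 2.** In this instance, $h(c)$ has degree $9$ over $\mathbb Q$, and the Galois group of its minimal polynomial contains $A_9$. Hence for every $K\ge5$, no formula built from arithmetic, radicals, minima, and maxima gives the sharp bounds.

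The ambiguity here is below $1.005$, so even nearly perfect proxies do not restore a closed form. Appendix A.2 gives the proof.

## 5. Computational Limits for General Partial Identification Sets

Without a formula, one might still hope for an efficient approximation. We now let $K$ be part of the input.

### 5.1. Hardness of Improving the Trivial Bound

**Theorem 3.** For every $\varepsilon>0$, it is NP-hard to distinguish $h(c)\ge1-\varepsilon$ from $h(c)\le-1+\varepsilon$. This holds when $c$ compares the unweighted average rates of two halves of the classes, and the ambiguity is bounded by a constant depending only on $\varepsilon$.

Suppose P ≠ NP, and take any polynomial-time method that always returns a valid upper bound. On some data it returns at least $1-\varepsilon$, although every compatible distribution has disparity at most $-1+\varepsilon$. The data then establish an almost maximal disparity, and the method rules out almost nothing. Appendix A.3 gives the proof.

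### 5.2. The Approximation Threshold

At ambiguity $1$ the denominators are fixed, and $h(c)$ is the value of a linear program. We next ask what is achievable at larger ambiguity.

An algorithm has *ratio* $\gamma$ if it returns $\hat g$ with $g(c)/\gamma\le\hat g\le g(c)$. Its bound $1-\hat g$ is then valid and retains at least a $1/\gamma$ share of what the data rule out. Let $\gamma^*(\kappa)$ be the infimum of the ratios achievable in deterministic polynomial time on instances of ambiguity at most $\kappa$.

**Theorem 4.** If P ≠ NP, then
$$\gamma^*(\kappa)=\ln\kappa+o(1)\qquad\text{as }\kappa\to\infty.$$

The theorem combines Propositions 2 and 3. The lower bound holds at every level of ambiguity.

**Proposition 2.** If P ≠ NP, then $\gamma^*(\kappa)\ge\kappa\ln\kappa/(\kappa-1)$ for every $\kappa>1$.

The right side exceeds $1$, so any fixed uncertainty about base rates excludes a polynomial-time approximation scheme. See Appendix A.4.

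### 5.3. An Algorithm Attaining the Threshold

By Lemma 1, it suffices to treat a one-sided problem with $n$ classes and ambiguity at most a fixed $\kappa>1$.

*Preprocessing.* If $p_{\alpha z}>T_z+N_z>0$, the excess is FN mass in every table, and we move it to a private stratum. Define
$$\theta_z=\frac{T_z}{T_z+N_z},\qquad b_\alpha=\sum_z\theta_zp_{\alpha z},$$
with $\theta_z=1$ if $T_z+N_z=0$. After preprocessing, $\theta_zp_{\alpha z}\ge(p_{\alpha z}-N_z)_+$, so $b_\alpha\ge\ell_\alpha$.

An *allocation* is an array $y$ with $0\le y_{\alpha z}\le p_{\alpha z}$ and $\sum_\alpha y_{\alpha z}=F_z$. Setting $x_{\alpha z}=\theta_z(p_{\alpha z}-y_{\alpha z})$ completes it to a table with
$$s_\alpha=b_\alpha+\sum_z(1-\theta_z)y_{\alpha z}.\tag{2}$$

*Parameters.* Set
$$\eta=\frac1{\lceil1+\sqrt{\ln\kappa}\rceil},\qquad M=\lceil\max\{2n,\kappa^2\}\rceil,\qquad J=\lceil M\ln\kappa\rceil,$$
$$a_j=(1-1/M)^{J-j},\qquad \delta=1-(1-1/M)^2\le 2/M.$$

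*Options.* We bound each term of (1) by a fixed fee plus a price per unit of FN mass. Class $\alpha$ has these options:

| Option | Fee | Price in stratum $z$ |
|---|---|---|
| Write-off | $c_\alpha$ | $0$ |
| Tangent at $f\in\{0,\frac1M,\dots,1\}$ | $\dfrac{c_\alpha f^2}{1-\eta}$ | $\dfrac{c_\alpha[\theta_z+(1-\theta_z)(1-f)^2]}{(1-\eta)b_\alpha}$ |
| Level $d\in\{b_\alpha,2b_\alpha,4b_\alpha,\dots\}$, $d\le\kappa b_\alpha$ | $0$ | $\dfrac{c_\alpha}{\eta d}$ |

A level option requires reserving TP mass $d$ for the class. Let $q_{\alpha z}$ be the lowest price among the options accepted so far for $\alpha$, and put
$$V(q)=\min_{\text{allocations }y}\ \sum_{\alpha,z}q_{\alpha z}y_{\alpha z}.$$
Let $\Delta_e$ be the decrease in $V$ caused by accepting option $e$.

**Algorithm 1.** Accept the tangent at $f=0$ for every class, and set loads $L_z=0$. For $j=1,\dots,J$:

1. Let $\sigma_z$ be the largest power of $1/2$ not exceeding $a_j/[(L_z+1)(L_z+2)]$.
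2. Minimize $\sum_e\omega_e(\mathrm{fee}_e-a_j^2\Delta_e)$ over $\omega_e,B_{ez}\ge0$, subject to:
   - the $\omega_e$ of each class sum to $1$;
   - $\sum_eB_{ez}\le T_z$ for each $z$;
   - $B_{ez}\le\omega_e\min\{p_{\alpha z},T_z\}$ for each option $e$ of class $\alpha$;
   - $\sum_z\sigma_zB_{ez}\ge d\,\omega_e$ if $e$ is the level $d$, and $B_e=0$ if $e$ is not a level.
3. Accept at most one option, choosing $e$ with probability $\delta\omega_e$. This is possible because $n\delta\le1$.
4. If $e$ is accepted, put $\beta_z=B_{ez}/\omega_e$. In each stratum with $T_z>0$, reserve TP mass $\sigma_z\beta_z$ for its class and increase $L_z$ by $a_j\beta_z/T_z$.

Return a table whose value is at most the total fees plus $V(q)$, as constructed in Appendix A.5.

**Proposition 3.** For each fixed $\kappa$, Algorithm 1 can be derandomized to run in polynomial time. It returns a table whose value is at most $\ln\kappa+o(1)$ times the minimum of (1). The $o(1)$ term depends only on $\kappa$.

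Step $j$ weights false negatives by $a_j^2$ but releases true positives in proportion to $a_j$. This square-root schedule keeps the competition for true positives cheap. The full logarithm is lost only on classes whose optimal true positive rate is near zero.

Adding the values of the two one-sided tables and dividing by the guaranteed ratio gives $\hat g$, which completes Theorem 4.

## 6. Conclusion

Sharp TPRD bounds are expressible in radicals for up to four classes and not beyond. For many classes, the unavoidable loss of an efficient audit is the logarithm of the ambiguity in base rates, and it can consume almost all the information in the data.

The lower bounds use exactly known margins, so more data cannot remove them. They also apply to any framework that includes the assumption-free case. The positive results do not cover KMZ's smoothness constraints. The $o(1)$ term in Proposition 3 decays slowly, and the exact value of $\gamma^*(\kappa)$ at moderate $\kappa$ remains open.

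## References

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. *J. ACM* 45(3).

Bajaj C (1988) The algebraic degree of geometric optimization problems. *Discrete Comput. Geom.* 3.

Buchbinder N, Feldman M (2018) Deterministic algorithms for submodular maximization problems. *ACM Trans. Algorithms* 14(3).

Cardinal J, Fiorini S, Joret G (2008) Tight results on minimum entropy set cover. *Algorithmica* 51(1).

Cross PJ, Manski CF (2002) Regressions, short and long. *Econometrica* 70(1).

Dinur I, Guruswami V, Khot S, Regev O (2005) A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* 34(5).

Duncan OD, Davis B (1953) An alternative to ecological correlation. *Amer. Sociol. Rev.* 18(6).

Fan Y, et al. (2025) Partial identification in moment models with incomplete data: A conditional optimal transport approach. arXiv:2503.16098.

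Feige U (1998) A threshold of ln n for approximating set cover. *J. ACM* 45(4).

Feige U, Lovász L, Tetali P (2004) Approximating min sum set cover. *Algorithmica* 40(4).

Feldman M (2021) Guess free maximization of submodular and linear sums. *Algorithmica* 83.

Harshaw C, Feldman M, Ward J, Karbasi A (2019) Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. *ICML*.

He T, Liu S, Tawarmalani M (2023) Convexification techniques for fractional programs. arXiv:2310.08424.

Kallus N, Mao X, Zhou A (2022) Assessing algorithmic fairness with unobserved protected class using data combination. *Management Sci.* 68(3). arXiv:1906.00285.

Matsui T (1996) NP-hardness of linear multiplicative programming and related problems. *J. Global Optim.* 9.

Mittal S, Schulz AS (2013) An FPTAS for optimizing a class of low-rank functions over a polytope. *Math. Programming* 141.

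Raz R (1998) A parallel repetition theorem. *SIAM J. Comput.* 27(3).

Wolsey LA (1982) An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* 2(4).

## Appendix A. Omitted Proofs

We write $\varphi(r)=r/(1+r)$. In A.1 and A.2 we use the derivatives of (1),
$$u_\alpha=-\frac{\partial G}{\partial x_\alpha}=\frac{c_\alpha y_\alpha}{s_\alpha^2},\qquad v_\alpha=\frac{\partial G}{\partial y_\alpha}=\frac{c_\alpha x_\alpha}{s_\alpha^2}.$$

### A.1. Proof of Theorem 1

Each one-sided problem in Lemma 1 has at most three classes, and at most one has three. By Proposition 1, we need only treat that one. Let $\mathbb K$ be the field generated by the data and $c$.

**Step I: a sparsest minimizer.** Choose a minimizing table $\pi$ with the fewest positive entries. Let $D$ be the space of perturbations that preserve all margins and are supported on those entries. The affine space $\pi+D$ is defined by linear equations over $\mathbb K$.

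The objective is not concave along any nonzero direction in $D$. Otherwise it would have an interior minimum on the feasible segment, so it would be constant there. An endpoint would then be a sparser minimizer.

Since $G$ is affine when all $s_\alpha$ are fixed, it follows that
$$\text{every nonzero direction in }D\text{ changes }(s_1,s_2,s_3).\tag{3}$$

The space $D$ is spanned by alternating cycles in the class–outcome support graphs of the strata. These cycles have length four or six. A four-cycle exchanging TP and FN violates (3). One exchanging FN and negatives fixes every $x_\alpha$, making $G=\sum c_\alpha(1-x_\alpha/s_\alpha)$ concave. So every four-cycle exchanges TP and negatives, and stationarity gives its two classes equal $u_\alpha$.

**Step II: no six-cycle.** Join two classes if they share a four-cycle, and let $C$ be a connected component. Each $y_\alpha$ and the sum $S_C=\sum_{\alpha\in C}s_\alpha$ are constant on $\pi+D$, so they lie in $\mathbb K$. Since $c_\alpha y_\alpha/s_\alpha^2$ is the same throughout $C$,
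$$\sum_{\alpha\in C}\frac{c_\alpha y_\alpha}{s_\alpha}=\frac1{S_C}\Big(\sum_{\alpha\in C}\sqrt{c_\alpha y_\alpha}\Big)^2 .$$
Square roots therefore suffice.

**Step III: a six-cycle.** Number the classes so that, on the cycle, class 1 holds TP and negatives, class 2 holds FN and negatives, and class 3 holds TP and FN. Stationarity gives
$$u_1+v_2=u_3+v_3.\tag{4}$$
If $c_3=0$, then $u_1=v_2=0$ and $G$ is constant along the cycle, contrary to Step I. So $c_3>0$.

Class 1 can give TP to class 2 in exchange for negatives, so $u_1\ge u_2$. Class 3 can give FN to class 2 in exchange for negatives. Along this second move $G$ is strictly concave, because $c_3x_3>0$. Its initial slope $v_2-v_3$ must therefore be strictly positive. By (4), $u_3>u_1\ge u_2$.

Thus class 3 is the unique maximizer of $u_\alpha$. It lies on no four-cycle, and it holds TP and FN on every six-cycle. Hence $s_3$ and $E=s_1+s_2$ are constant on $\pi+D$. By (3), $D$ is the line spanned by our cycle.

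Parametrize this line by $t=s_1$. Along it,
$$G=\frac{c_1y_1}{t}-\frac{c_2x_2}{E-t}+\frac{c_3}{s_3}\,t+\text{constant},$$
with all coefficients in $\mathbb K$. Since $c_3>0$, clearing denominators in $G'(t)=0$ gives a quartic over $\mathbb K$. ∎

### A.2. Proof of Theorem 2

Class 5 has rate zero. So $h(c)=1-G^*/207$, where $G^*$ is the minimum of (1) for classes 1 to 4 with weights $116,19,18,54$.

**Step I: locating the minimum.** Substituting the ranges of $x_\alpha$, $y_\alpha$, and $s_\alpha$ shows that every table satisfies
$$u_3>3.5>u_1>3>u_2,\qquad v_3<0.5<v_2<1<v_1.$$
At a minimizer, the block for stratum I minimizes the linearized objective over scaled doubly stochastic matrices. It is therefore a mixture of optimal assignments.

Let $(i,j)$ be the assignment giving TP to class $i$ and FN to class $j$. Its linearized cost is $v_j-u_i$. By the inequalities above, $(1,3)$ beats $(2,3)$, and $(3,2)$ beats $(1,2)$, $(2,1)$, and $(3,1)$. Only $(1,3)$ and $(3,2)$ can occur.

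Such tables are parametrized by $t=y_3\in[3.99,4]$ and $w=s_3\in[4.49,4.5]$. Their value is
$$G=\frac{116}{2+t}+19-\frac{38}{11-t}+\frac{18t}{w}+\frac{648}{18-w}.$$
Put $\xi=\sqrt t$. By Cauchy–Schwarz,
$$G\ge H(\xi):=\frac{116}{2+\xi^2}+19-\frac{38}{11-\xi^2}+(\xi+6)^2,$$
with equality when $w=18\xi/(\xi+6)$. We have
$$\tfrac12H'(\xi)=\xi+6-\frac{116\xi}{(2+\xi^2)^2}-\frac{38\xi}{(11-\xi^2)^2},$$
and on $[1.99,2]$,
$$\tfrac12H''(\xi)=1+\frac{116(3\xi^2-2)}{(2+\xi^2)^3}-\frac{38(11+3\xi^2)}{(11-\xi^2)^3}\ge1+\frac{116\cdot9}{216}-\frac{38\cdot23}{343}>0.$$
Also $\tfrac12H'(1.998)<-0.003$ and $\tfrac12H'(2)=2/441$. So $H$ has its minimum on this interval at some $\xi^*\in(1.998,2)$. The corresponding $t\in(3.992,4)$ and $w\in(4.496,4.5)$ are feasible. Hence $G^*=H(\xi^*)$.

**Step II: the Galois group.** Clearing denominators in $H'=0$ shows that $\xi^*$ is a root of
$$\xi^9+6\xi^8-18\xi^7-108\xi^6-117\xi^5+222\xi^4+2796\xi^3+2376\xi^2-13704\xi+2904.$$
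This polynomial is Eisenstein at $3$, so its Galois group $\Gamma\le S_9$ is transitive.

The coefficients of $1,\xi,\dots,\xi^5$ have 2-adic valuations $3,3,3,2,1,0$. The Newton polygon thus has a segment from $(0,3)$ to $(5,0)$, and some root has valuation $3/5$. The ramification index of $2$ in the splitting field is therefore divisible by $5$, and so is $|\Gamma|$. Hence $\Gamma$ contains a 5-cycle.

An imprimitive transitive subgroup of $S_9$ lies in $S_3\wr S_3$, which has order $1296$. So $\Gamma$ is primitive. Jordan's theorem states that a primitive group of degree $n$ containing a $p$-cycle, for a prime $p\le n-3$, contains $A_n$. Thus $\Gamma\supseteq A_9$.

**Step III: the optimal value.** If $H(\xi^*)$ were rational, $\xi^*$ would satisfy a rational polynomial of degree six, which is impossible. By primitivity, no field lies strictly between $\mathbb Q$ and $\mathbb Q(\xi^*)$. Hence $\mathbb Q(h(c))=\mathbb Q(\xi^*)$. Since $A_9$ is not solvable, $h(c)$ is not expressible in radicals.

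For $K>5$, add classes of weight zero in private strata. ∎

### A.3. Proof of Theorem 3

A *label cover* instance is a biregular bipartite graph on $U\cup W$, with label sets $\Sigma_U,\Sigma_W$ and a map $\pi_{uv}:\Sigma_U\to\Sigma_W$ on each edge. A labeling satisfies an edge if $\pi_{uv}$ sends the label of $u$ to that of $v$.

For every $\lambda>0$ there is a constant $D$ such that the following is NP-hard, with degrees and label sets of size at most $D$: distinguish instances where all edges can be satisfied from those where at most a fraction $\lambda$ can be (Arora et al. 1998, Raz 1998; for regularity, Feige 1998).

**Construction.** Fix an integer $m\ge\max\{2,4/\varepsilon\}$. Take $\lambda=m^{-2}$ and $k=Dm^D$. Create a class $(v,a)$ for every $v\in W$ and every function $a:\Sigma_W\to\{1,\dots,m\}$. Give it private TP mass $1/(mk)$.

Say that $(v,a)$ *blocks* the label $\sigma$ of a neighbor $u$ if $a(\pi_{uv}(\sigma))=1$. For each $u$, consider every set of classes at its neighbors that blocks all labels of $u$. Create a stratum for each such set. Each member has mass one, there is one unit of FN, and all remaining mass is negatives.

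Each stratum has at most $k$ classes, and each class lies in at most $D2^k$ of these strata. So the construction has polynomial size and bounded ambiguity.

**Completeness.** Suppose labels $\sigma_u,j_v$ satisfy every edge. Mark $(v,a)$ if $a(j_v)=1$, which marks a fraction $1/m$ of the classes. Each stratum created for $u$ blocks $\sigma_u$, so it contains a marked class. Give that class the FN mass. Every unmarked class then has rate one, and the average rate is at least $1-1/m$.

**Soundness.** Suppose at most a fraction $\lambda$ of the edges can be satisfied, and fix any table. Call a class *light* if its total FN mass is below $1/k$. Every other class has rate at most $1/m$.

Each stratum created for $u$ contains a class that is not light. The light classes at the neighbors of $u$ therefore leave some label $\sigma_u$ unblocked. Define
$$R_v=\{j\in\Sigma_W:\ a(j)\ne1\text{ for every light }(v,a)\}.$$
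Then $\pi_{uv}(\sigma_u)\in R_v$ on every edge. Labeling each $v$ uniformly from $R_v$ shows that the average of $1/|R_v|$ is at most $\lambda$.

The fraction of light classes at $v$ is at most $(1-1/m)^{|R_v|}\le m/|R_v|$. So the average rate is at most $m\lambda+1/m=2/m$.

**The contrast.** Add a disjoint copy with TP and FN exchanged. Let $c$ give the average rate of the first copy minus that of the second. Then $h(c)\ge1-2/m$ in the first case and $h(c)\le-1+4/m$ in the second. ∎

### A.4. Proof of Proposition 2

We use the following result of Feige et al. (2004), which builds on Feige (1998); see also Cardinal et al. (2008). Fix $C,\lambda>0$. Given an integer $t$ and a family of subsets of a finite set $U$, each of size $|U|/t$, it is NP-hard to distinguish:

- **(a)** Some $t$ of the sets partition $U$.
- **(b)** For every $i\le Ct$, any $i$ sets leave at least a fraction $(1-1/t)^i-\lambda$ of $U$ uncovered.

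We may assume that the family covers $U$. We may also assume $t\ge C/\lambda$, since smaller $t$ can be handled by enumeration. The uncovered fraction in (b) is then at least $e^{-i/t}-2\lambda$. Since $\gamma^*$ is nondecreasing and the claimed bound is continuous, we may take $\kappa$ rational.

**Construction.** Put $m=|U|/t$. Create a class for each set, with private TP mass $m/(\kappa-1)$. Create a stratum for each element. In it, every set containing the element has mass one, there is one unit of FN, and the rest is negatives. The ambiguity is at most $\kappa$.

Give these $n$ classes weight $1/n$. Give weight $-1$ to an extra class with only private FN mass. With $\rho_\alpha=y_\alpha/m$ and $\psi(\rho)=\varphi((\kappa-1)\rho)$,
$$n\,g(c)=\min\sum_\alpha\psi(\rho_\alpha),\qquad\text{and every table has }\sum_\alpha\rho_\alpha=t.$$
In case (a), the minimum is at most $t\psi(1)=t(\kappa-1)/\kappa$.

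**Case (b).** Define $Q(v)=\int_0^\infty\min\{e^{-\tau},v\}\,d\tau$, and choose $C$ so that $Q(1/C)\le\lambda$. We claim that every table satisfies
$$\frac1t\sum_\alpha\min\{\rho_\alpha,v\}\ge Q(v)-2\lambda\qquad\text{for all }v>0.\tag{5}$$
This is immediate for $v<1/C$. Otherwise, the number $i$ of classes with $\rho_\alpha>v$ is at most $Ct$. The other classes receive all the FN mass of the elements that these $i$ sets miss. So the left side is at least
$$(i/t)v+e^{-i/t}-2\lambda\ge Q(v)-2\lambda,$$
where the inequality comes from splitting the integral at $i/t$.

Now $\psi(\rho)=\int_0^\infty\min\{\rho,v\}(-\psi''(v))\,dv$, and the positive measure $-\psi''(v)\,dv$ has mass $\kappa-1$. Integrating (5) against it gives
$$\frac1t\sum_\alpha\psi(\rho_\alpha)\ge\int_0^\infty\psi(e^{-\tau})\,d\tau-2\lambda(\kappa-1)=\ln\kappa-2\lambda(\kappa-1).$$
The gap between the two cases tends to $\kappa\ln\kappa/(\kappa-1)$ as $\lambda\to0$. ∎

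### A.5. Proof of Proposition 3

Let $(x^*,y^*)$ be an optimal table, with value $G^*$. After step $j$, define
$$\Phi_j=\text{total fees}+a_j^2V(q).$$
Since $a_0^2\le\kappa^{-2}$, $\eta\le1/2$, and $s^*_\alpha\le\kappa b_\alpha$, we have $\Phi_0\le2G^*/\kappa$.

**Step I: the reservations are feasible.** Suppose a step raises the load of stratum $z$ from $L$ to $L'$. Then $L'\le L+1$, and the fraction of $T_z$ reserved in this step is at most
$$\frac{L'-L}{(L+1)(L+2)}\le\frac1{L+1}-\frac1{L'+1}.$$
These bounds telescope, so at most $T_z$ is ever reserved.

**Step II: a table of value at most $\Phi_J$.** Let $y$ attain the final $V(q)$. We complete it to a table in two ways. The first is (2). In the second, each class receives its reserved TP mass, truncated at $p_{\alpha z}-y_{\alpha z}$, and the remaining mass is placed arbitrarily. Each individual reservation in stratum $z$ is at most $p_{\alpha z}$. So the second table has $s_\alpha\ge d$ for every level $d$ accepted for $\alpha$.

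Mix the two tables with weights $1-\eta$ and $\eta$. We claim that, for every option $e$ accepted for $\alpha$ and every set $Z'$ of strata,
$$\frac{c_\alpha}{s_\alpha}\sum_{z\in Z'}y_{\alpha z}\le\mathrm{fee}_e+\sum_{z\in Z'}\mathrm{price}_{ez}\,y_{\alpha z}.\tag{6}$$
For a write-off this follows from $s_\alpha\ge y_\alpha$, and for a level from $s_\alpha\ge\eta d$.

For a tangent, put $P=\sum_{Z'}\theta_zy_{\alpha z}/b_\alpha$ and $R=\sum_{Z'}(1-\theta_z)y_{\alpha z}/b_\alpha$. By (2), $s_\alpha\ge(1-\eta)b_\alpha(1+R)$. So the left side of (6) is at most $c_\alpha(P+\varphi(R))/(1-\eta)$. The claim now follows from the identity
$$f^2+(1-f)^2R=\varphi(R)+(1+R)\big(f-\varphi(R)\big)^2.\tag{7}$$

For each class, partition the strata according to which accepted option is cheapest, and sum (6). Since $a_J=1$, this gives $G\le\Phi_J$.

**Step III: the shares remain large on average.** Given the past, the load increment at step $j$ lies in $[0,a_j]$ and has mean at most $\delta a_j$. Also $\delta\sum_ja_j\le2$ and $\delta\sum_ja_j^2\le1$. Hence at all times
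$$\mathbb EL_z\le2,\qquad\mathbb EL_z^2\le\Big(\delta\sum_ja_j\Big)^2+\delta\sum_ja_j^2\le5.$$
It follows that $\mathbb E[1/\sigma_z]\le26/a_j$ at step $j$.

Put $\tilde x_\alpha=\sum_z\sigma_zx^*_{\alpha z}$. If $x^*_\alpha>0$, Cauchy–Schwarz gives
$$\mathbb E\frac1{\tilde x_\alpha}\le\frac1{(x^*_\alpha)^2}\sum_zx^*_{\alpha z}\,\mathbb E\frac1{\sigma_z}\le\frac{26}{a_jx^*_\alpha}.\tag{8}$$

**Step IV: progress in one step.** Filling the classes in order of price shows that
$$V(q)=\sum_z\int_0^\infty\Big(F_z-\sum_{\alpha:\,q_{\alpha z}\le\tau}p_{\alpha z}\Big)_+d\tau.$$
Accepting an option adds capacity inside the parentheses. The integrand falls by the smaller of its current value and the added capacity, which is subadditive in that capacity. So for any choice of one option $e_\alpha$ per class, the individual savings sum to at least the joint saving. As $y^*$ is an allocation,
$$\sum_\alpha\Delta_{e_\alpha}\ge V(q)-\sum_{\alpha,z}\mathrm{price}_{e_\alpha z}\,y^*_{\alpha z}.\tag{9}$$

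Call an option of class $\alpha$ *available* unless it is a level $d>\tilde x_\alpha$. Any choice of available options is feasible in the linear program, with $B_{ez}=x^*_{\alpha z}$ for the chosen levels. Define
$$m_{\alpha j}=\min_{e\text{ available for }\alpha}\Big(\mathrm{fee}_e+a_j^2\sum_z\mathrm{price}_{ez}\,y^*_{\alpha z}\Big).$$
By (9), the linear program has value at most $\sum_\alpha m_{\alpha j}-a_j^2V(q)$. Since $(1-\delta)a_j^2=a_{j-1}^2$,
$$\mathbb E\Phi_j\le\mathbb E\Phi_{j-1}+\delta\sum_\alpha\mathbb Em_{\alpha j}.\tag{10}$$

**Step V: two bounds for each class.** Write $w=a_j^2$ and $r=y^*_\alpha/x^*_\alpha\in[0,\infty]$. The class contributes $c_\alpha\varphi(r)$ to $G^*$, where $\varphi(\infty)=1$.

First use tangents. Define $P$ and $R$ as in Step II, from $y^*$ and all strata. Then $P\le1$. Applying the ambiguity bound to (2) gives $R\le\kappa-1$. Round $\varphi(wR)$ down to a multiple $f$ of $1/M$. By (7),
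$$f^2+(1-f)^2wR\le(1+\kappa/M)\,\varphi(wR)\le(1+1/\kappa)\,\varphi(wR).$$
Define $\zeta$ by $1+\zeta=(1+1/\kappa)/(1-\eta)$, so that $\zeta\to0$ as $\kappa\to\infty$. Including the write-off,
$$m_{\alpha j}\le c_\alpha\Psi_1(w),\qquad\Psi_1(w)=\min\big\{1,\ (1+\zeta)\big[w+\varphi((\kappa-1)w)\big]\big\}.$$

Next use levels, assuming $r<\infty$. Some available option has no fee and all prices at most $2c_\alpha/(\eta\tilde x_\alpha)$. If $\tilde x_\alpha\ge b_\alpha$, take the largest available level. Otherwise take the tangent at zero. Including the write-off, (8) and Jensen's inequality give
$$\mathbb Em_{\alpha j}\le c_\alpha\Psi_2(w),\qquad\Psi_2(w)=\min\{1,\ 52r\sqrt w/\eta\}.$$

**Step VI: summation.** Each $\Psi_i$ is nondecreasing and concave, with $\Psi_i(0)=0$. Since $a_j^2\le e^{-\delta(J-j)}$,
$$\delta\sum_j\Psi_i(a_j^2)\le\delta\Psi_i(1)+\int_0^1\Psi_i(w)\frac{dw}w\le(1+\delta)\int_0^1\Psi_i(w)\frac{dw}w.$$
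For $0<w\le1$,
$$\Psi_1(w)-\varphi((\kappa-1)w)\le\min\Big\{\frac1{\kappa w},\ (1+\zeta\kappa)w\Big\}.$$
Therefore
$$\int_0^1\Psi_1\frac{dw}w\le\ln\kappa+2\sqrt{\zeta+1/\kappa},\qquad\int_0^1\Psi_2\frac{dw}w=2\Lambda(52r/\eta),$$
where $\Lambda(u)=u$ for $u\le1$ and $\Lambda(u)=1+\ln u$ for $u\ge1$.

We compare these integrals with $\varphi(r)$.

- If $r\ge\ln^2\kappa$, then $1/\varphi(r)\le1+1/\ln^2\kappa$. The first integral is at most $(\ln\kappa+o(1))\,\varphi(r)$.
- If $r<\ln^2\kappa$, we use $\Lambda(u)\le u$. The second integral is at most
$$\big[2\Lambda(52\ln^2\kappa/\eta)+104/\eta\big]\varphi(r)=O(\sqrt{\ln\kappa})\,\varphi(r).$$

Summing (10), and using $\delta\le2/\kappa^2$ and the bound on $\Phi_0$, we obtain $\mathbb E\Phi_J\le(\ln\kappa+o(1))\,G^*$.

**Step VII: derandomization.** Instead of sampling, maintain a probability distribution on states of the algorithm. At each step, replace every state by all its possible successors. Then use Carathéodory's theorem to retain at most $2|\mathcal Z|+2$ states, where $|\mathcal Z|$ is the number of strata. Choose their weights to preserve the means of $\Phi_j$ and of every $L_z$ and $L_z^2$.

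Steps I and II hold for every state. Steps III to VI use the distribution only through these means. Hence the final state with the least $\Phi_J$ satisfies the stated bound.

It remains to bound bit lengths. Prices come from a fixed list of polynomial size, and each $\sigma_z$ is a power of two with polynomially bounded exponent. So the sizes of all the linear programs and their basic solutions are bounded by one fixed polynomial. Loads are sums of at most $J$ terms built from these solutions. Each branching and pruning step multiplies a common denominator of the state probabilities by an integer of polynomial length. For fixed $\kappa$ there are $J=O(n)$ steps, so the total time is polynomial. ∎
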